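# A Short Proof of the Likelihood Ratio Limit in Semiparametric Binary Regression under Monotonicity

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider a logistic regression model whose predictor is linear in a bounded covariate $X$ and non-decreasing in a real covariate $Z$. Banerjee, Mukherjee and Mishra showed that the likelihood ratio statistic for the value of the monotone component at an interior point has a universal null limit, a functional of Brownian motion with quadratic drift. We give a short proof under their regularity conditions. These include a positive derivative for the monotone component, a Lipschitz least favorable direction, and a local condition on the design. The last is implicit in their argument, and we show that it cannot be omitted. The proof starts from an exact formula for the derivative of the profile log-likelihood. It uses no entropy bounds, no efficiency theory and no limit theorem for the monotone estimators.

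**Keywords:** convex minorants, level sets, likelihood ratio statistic, profile likelihood, semiparametric binary regression.

## 1 INTRODUCTION

In many studies of a binary outcome $\Delta$, the direction in which one covariate $Z$ acts is known in advance, although the form of its effect is not. With further covariates $X\in\mathbb R^d$, a natural model is
$$P(\Delta=1\mid X,Z)=H(\beta^TX+\psi(Z)),\qquad H(a)=\frac{e^a}{1+e^a},\qquad \psi\ \text{non-decreasing}.\tag{1.1}$$
The main theorem of Banerjee, Mukherjee and Mishra (henceforth BMM), their Theorem 3.3, concerns the likelihood ratio statistic for the hypothesis $\psi(z_0)=\theta_0$. Under the regularity conditions listed in Section 3, its null limit is the parameter-free variable $\mathbb D$ of Banerjee and Wellner (2001). This paper gives a simpler proof of that theorem.

The proof in BMM has three parts. The first establishes efficiency of the estimators of $\beta$, with and without the constraint at $z_0$. It uses consistency, global rates, Donsker classes and the theory of Murphy and van der Vaart (1997). The second finds the joint local limit of the two estimators of $\psi$. The third expands the likelihood over the level blocks on which these estimators differ.

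Related models are treated by Banerjee, Biswas and Ghosh (2006) and Banerjee (2007). For current status data, where there is no $\beta$, Groeneboom and Jongbloed (2015) gave another proof, based on a Lagrange multiplier. It too ends with the joint limit of the two estimators. That limit is also the starting point in the recent work of Sadhukhan, Banerjee, Maulik and Roy (2026).

We work with the profile log-likelihood of the scalar $\theta=\psi(z_0)$, and make three observations.

(a) For fixed $\beta$, its derivative is the difference of two one-sided minima of partial sums of residuals. This derivative is monotone in $\theta$, so finite-dimensional convergence is enough to identify the limit of the statistic.

(b) The derivative is also monotone in each residual. Hence the effect of changing $\beta$ is bounded by that of a comparable shift in $\theta$, and an error $o_p(n^{-1/3})$ in $\beta$ is harmless.

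(c) The derivative of the log-likelihood towards a suitable fixed parameter has a lower bound that is *affine* in $(\beta,\psi)$. Summation by parts then places every near-maximizer within $O_p(n^{-1/2}\log n)$ of the true $\beta$, without a preliminary consistency proof.

Beyond elementary facts, the proof uses only two maximal inequalities and the functional central limit theorem. Theorems 3.1 and 3.2 of BMM, on inference for $\beta$ and on the estimators of $\psi$, are neither used nor reproved.

Several ingredients have precedents. Solving an isotonic problem one level set at a time is a known device; see Jordan, Mühlemann and Ziegel (2019). Without covariates, the derivative in (a) is essentially a multiple of the Lagrange multiplier of Groeneboom and Jongbloed (2015). The direction in (c) is the least favorable one, as in BMM, and the inequality behind (c) is a form of the self-concordance of the logistic loss (Bach, 2010). Bracketing a likelihood ratio by evaluating each likelihood at the other maximizer is in the spirit of Murphy and van der Vaart (1997). The use of convexity to upgrade pointwise limits is familiar from Pollard (1991).

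Section 2 gives the formula in (a). Section 3 states the assumptions and the asymptotic results. All proofs are in the Appendix (Section 4).

## 2 COMPUTING PROFILE LIKELIHOODS AND LIKELIHOOD RATIOS

We observe $n$ independent copies of $(\Delta,X,Z)$ from (1.1), with true parameter $(\beta_0,\psi_0)$. The variable $Z$ has a density on $[\sigma,\tau]$, and $\sigma<z_0<\tau$. Label the observations so that $Z_1<\dots<Z_n$, and let $k_0$ be the number of $Z_i$ below $z_0$. Almost surely no $Z_i$ equals $z_0$. The log-likelihood is the concave function
$$l_n(\beta,\psi)=\sum_{i=1}^n\ell_i(\beta^TX_i+\psi(Z_i)),\qquad \ell_i(a)=\Delta_ia-\log(1+e^a).$$
Note that $\ell_i\le0$, and that the residual $\ell_i'(a)=\Delta_i-H(a)$ is strictly decreasing in $a$.

### 2.1 The Likelihood Ratio Statistic

Fix $\mathcal B\subset\mathbb R^d$ and $0<M\le\infty$. Let $\Theta=\{\theta\in\mathbb R:e^\theta\le M\}$, and let $\Psi$ be the convex set of non-decreasing functions $[\sigma,\tau]\to\Theta$. The statistic is
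$$\mathrm{lrt}_n=2\Big[\sup_{\beta\in\mathcal B,\ \psi\in\Psi}l_n(\beta,\psi)-\sup_{\beta\in\mathcal B,\ \psi\in\Psi,\ \psi(z_0)=\theta_0}l_n(\beta,\psi)\Big].$$
Requiring right-continuity of $\psi$, or admitting infinite values as limits, changes neither supremum. BMM compute with $\mathcal B=\mathbb R^d$ and $M=\infty$, and prove their theorems for bounded $\mathcal B$ and finite $M$. We cover both cases.

Define
$$p_n(\beta,\theta)=\sup_{\psi\in\Psi,\ \psi(z_0)=\theta}l_n(\beta,\psi),\qquad \bar p_n(\beta)=\sup_{\theta\in\Theta}p_n(\beta,\theta),$$
and let
$$T_n(\beta)=2\,[\bar p_n(\beta)-p_n(\beta,\theta_0)]$$
be the statistic with $\beta$ held fixed.

### 2.2 The Profile Score

For $0\le k\le n$ and $\theta\in\mathbb R$, put
$$S_k(\beta,\theta)=\sum_{i\le k}\ell_i'(\beta^TX_i+\theta),\qquad Q_n(\beta,\theta)=\min_{k\ge k_0}S_k(\beta,\theta)-\min_{k\le k_0}S_k(\beta,\theta).$$

**Proposition 1.** *For every $\beta\in\mathbb R^d$ and $\theta_0,\theta\in\Theta$,*
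$$p_n(\beta,\theta)-p_n(\beta,\theta_0)=\int_{\theta_0}^\theta Q_n(\beta,u)\,du.$$

Subtracting $S_{k_0}$ from both minima gives
$$Q_n(\beta,\theta)=\min_{k\ge k_0}\sum_{k_0<i\le k}\ell_i'(\beta^TX_i+\theta)+\max_{k\le k_0}\sum_{k<i\le k_0}\ell_i'(\beta^TX_i+\theta).$$
This is non-decreasing in each residual. Hence $Q_n$ is non-increasing in $\theta$, and
$$Q_n(\beta_0,\theta+\delta)\le Q_n(\beta,\theta)\le Q_n(\beta_0,\theta-\delta)\quad\text{if }\ \max_i|(\beta-\beta_0)^TX_i|\le\delta.\tag{2.1}$$

## 3 ASYMPTOTIC RESULTS

Write
$$\eta^0=\beta_0^TX+\psi_0(Z),\qquad \varepsilon=\Delta-H(\eta^0),\qquad w=H'(\eta^0),$$
with a subscript $i$ for the sample values. Put
$$h(z)=\frac{E(wX\mid Z=z)}{E(w\mid Z=z)},\qquad \Gamma(z)=E[w\,1(Z\le z)].$$
Our assumptions are as follows.

- **(A.1)** $\beta_0$ lies in the interior of $\mathcal B$.
- **(A.2)** $|X|\le x_0$ almost surely for some constant $x_0$, and $E\,\mathrm{Var}(X\mid Z)$ is positive definite.
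- **(A.3)** $Z$ has compact support $[\sigma,\tau]$, and $\sigma<z_0<\tau$.
- **(A.4)** $\psi_0$ has a continuous positive derivative on $[\sigma,\tau]$, and $e^{\psi_0(\tau)}<M$.
- **(A.5)** $Z$ has a continuous positive density $f_Z$ on $[\sigma,\tau]$.
- **(A.6)** $h$ has a Lipschitz version on $[\sigma,\tau]$.
- **(A.7)** $\Gamma$ is differentiable at $z_0$.

**Remarks:** Conditions (A.1)–(A.6) follow from those with the same numbers in BMM, whose $\Lambda_0$ is $e^{\psi_0}$ and whose $h^{\star\star}$ is our $h$. They imply that $w$ lies between two positive constants. In particular $C:=\Gamma'(z_0)>0$.

BMM do not list (A.7), but their proof uses continuity of $z\mapsto E(w\mid Z=z)$, which implies it and gives $C=E(w\mid Z=z_0)f_Z(z_0)$. Since $\Gamma$ is monotone, (A.7) holds automatically at almost every $z_0$. Section 4.6 shows that the theorem can fail at the remaining points.

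We now describe the limit. Let $Y(s)=W(s)+s^2$, where $W$ is standard two-sided Brownian motion. Let $g$, $g_L$ and $g_R$ be the right derivatives of the greatest convex minorants of $Y$ on $\mathbb R$, $(-\infty,0]$ and $[0,\infty)$. Set $g^0=g_L\wedge0$ on the negative half-line and $g^0=g_R\vee0$ on the positive half-line. Then
$$\mathbb D=\int\big(g(s)^2-g^0(s)^2\big)\,ds.$$

The counterpart of $Q_n$ is
$$F(u)=m_R(u)-m_L(u),\qquad m_R(u)=\inf_{s\ge0}\{Y(s)-us\},\qquad m_L(u)=\inf_{s\le0}\{Y(s)-us\}.$$
Since $Y(s)/|s|\to\infty$ as $|s|\to\infty$, the concave functions $m_R$ and $m_L$ are finite and hence continuous. The first is non-increasing and the second is non-decreasing. Thus $F$ is continuous and non-increasing. Taking $s=\pm1$ shows that $F(u)\to\mp\infty$ as $u\to\pm\infty$.

For a function $f$ with positive and negative parts $f^+$ and $f^-$, write
$$\mathcal I(f)=2\int_0^\infty f^+(u)\,du+2\int_{-\infty}^0f^-(u)\,du.$$
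If $f$ is non-increasing, then $\mathcal I(f)=2\sup_v\int_0^vf$.

**Lemma 3.1.** *Almost surely, $\mathbb D=\mathcal I(F)$.*

The next lemma is all that we need to know about estimation of $\beta$.

**Lemma 3.2.** *Assume (A.2)–(A.6). If random vectors $\beta_n$ satisfy $\sup_{\mathbb R^d}\bar p_n-\bar p_n(\beta_n)=O_p(1)$, then $\beta_n-\beta_0=O_p(n^{-1/2}\log n)$.*

To localize, put $b=\psi_0'(z_0)/2$ and
$$\alpha=(nCb^2)^{-1/3},\qquad \gamma=b\alpha,\qquad F_n(\beta,u)=\gamma\,Q_n(\beta,\theta_0+\gamma u).$$
Both scales are of order $n^{-1/3}$, and $nC\alpha\gamma^2=1$.

**Lemma 3.3.** *Assume (A.2)–(A.5), (A.7) and $\psi_0(z_0)=\theta_0$. Then the finite-dimensional distributions of $F_n(\beta_0,\cdot)$ converge to those of $F$.*

**Theorem 3.1** (Theorem 3.3 of BMM). *In model (1.1), assume (A.1)–(A.7) and $\psi_0(z_0)=\theta_0$. Then $\mathrm{lrt}_n\to_d\mathbb D$.*

**General Link Functions:** The theorem remains true for any increasing $C^3$ bijection $H:\mathbb R\to(0,1)$ such that $\log H$ and $\log(1-H)$ have strictly negative second derivatives. This includes the probit and complementary log-log models. One takes $\ell(a)=\Delta\log H(a)+(1-\Delta)\log(1-H(a))$ and uses $w=-\ell''(\eta^0)$ in (A.6) and (A.7). Section 4.6 gives the changes to the proof.

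## 4 APPENDIX

### 4.1 Proof of Proposition 1

We suppress $\beta$ in $S_k$. First restrict the values of $\psi$ to a compact interval $[\theta_1,\theta_2]\subset\Theta$ containing $\theta$ and $\theta_0$. With $k(u)=\#\{i:\psi(Z_i)\le u\}$, the fundamental theorem of calculus gives
$$l_n(\beta,\psi)=\sum_i\ell_i(\beta^TX_i+\theta_2)-\int_{\theta_1}^{\theta_2}S_{k(u)}(u)\,du.$$
If $\psi(z_0)=\theta$, then $k(u)\le k_0$ for $u<\theta$ and $k(u)\ge k_0$ for $u\ge\theta$. Conversely, every non-decreasing $k(\cdot)$ with these two properties comes from such a $\psi$, except at finitely many $u$. Indeed, take $\psi(Z_i)=\inf\{u:k(u)\ge i\}$, with $\inf\emptyset=\theta_2$.

Now choose $k(u)$ to minimize $S_k(u)$ over the permitted indices, separately for each $u$. For $j<k$, the difference $S_k(u)-S_j(u)$ is strictly decreasing in $u$. So an index that is optimal at one level beats all smaller permitted indices at every higher level on the same side of $\theta$. The chosen $k(\cdot)$ is therefore non-decreasing, and the restricted maximum equals
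$$\sum_i\ell_i(\beta^TX_i+\theta_2)-\int_{\theta_1}^\theta\min_{k\le k_0}S_k(u)\,du-\int_\theta^{\theta_2}\min_{k\ge k_0}S_k(u)\,du.$$
Subtracting the same expression at $\theta_0$ leaves $\int_{\theta_0}^\theta Q_n(\beta,u)\,du$. Finally, let $[\theta_1,\theta_2]$ increase to $\Theta$. $\square$

### 4.2 Proof of Lemma 3.1

Let $m=m_R\wedge m_L$, so that $m_R-m=F^+$. A line lies below $Y$ exactly when it lies below the greatest convex minorant $G$ of $Y$. Therefore $m(u)=\min_s\{G(s)-us\}$.

Any minimizer $s$ satisfies $m(u')\le m(u)-s(u'-u)$ for all $u'$. So wherever the concave function $m$ is differentiable, the minimizer is unique and equals $-m'(u)$. For such $u$, the set $\{g>u\}$ is $(-m'(u),\infty)$, up to its endpoint. The same argument on $[0,\infty)$ shows that, for almost every $u>0$, the set $\{g^0>u\}$ is $(-m_R'(u),\infty)$, up to its endpoint.

Thus $1(g>u)-1(g^0>u)$ is almost everywhere the indicator of an interval of length $-(F^+)'(u)\ge0$. By Tonelli's theorem and integration by parts,
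$$\int\big[(g^+)^2-((g^0)^+)^2\big]\,ds=-\int_0^\infty2u\,(F^+)'(u)\,du=2\int_0^\infty F^+(u)\,du.$$
Here we used that $F^+$ is locally Lipschitz and vanishes for large $u$.

Apply this identity to the path $Y(-s)$. This replaces $g(s)$, $g^0(s)$ and $F(u)$ by $-g(-s)$, $-g^0(-s)$ and $-F(-u)$, almost everywhere. It shows that the negative parts contribute $2\int_{-\infty}^0F^-$. $\square$

### 4.3 Proof of Lemma 3.2

Put $\tilde X=X-h(Z)$, so that $E(w\tilde X\mid Z)=0$. By the law of large numbers,
$$J_n:=n^{-1}\sum_iw_i\tilde X_iX_i^T\to_pE(w\tilde X\tilde X^T).$$
The limit is positive definite by (A.2), since $w$ is bounded away from zero.

By (A.4) and (A.6), we can fix $\kappa>0$ so small that, for every unit vector $v$, we have $\psi_0+\kappa v^Th\in\Psi$ and the numbers $q_i=\kappa v^T\tilde X_i$ satisfy $|q_i|\le1$. The parameter
$$(\beta^*,\psi^*)=(\beta_0-\kappa v,\ \psi_0+\kappa v^Th)$$
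has predictors $\eta_i^0-q_i$.

*Step 1: an affine lower bound.* For $(\beta,\psi)\in\mathbb R^d\times\Psi$, let
$$r_i=(\beta-\beta_0)^TX_i+(\psi-\psi_0)(Z_i),\qquad y_i=H(\eta_i^0+r_i)-H(\eta_i^0).$$
Since $H'=H(1-H)$, we have $|H'(a)-H'(a')|\le|H(a)-H(a')|$. Hence $|H'-w_i|\le|y_i|$ between $\eta_i^0$ and $\eta_i^0+r_i$. Integrating gives
$$|y_i-w_ir_i|\le y_ir_i.\tag{4.1}$$
As $|q_i|\le1$, it follows that $y_i(r_i+q_i)\ge w_ir_iq_i$. The derivative of $l_n$ at $(\beta,\psi)$ in the direction $(\beta^*-\beta,\psi^*-\psi)$ therefore satisfies
$$D(\beta,\psi):=\sum_i(y_i-\varepsilon_i)(r_i+q_i)\ \ge\ \sum_i(w_iq_i-\varepsilon_i)r_i-\sum_i\varepsilon_iq_i.\tag{4.2}$$

Given the $Z_i$, the vectors $\xi_i=(\varepsilon_i,\varepsilon_iX_i,\varepsilon_i\tilde X_i,w_i\tilde X_i)$ are independent, bounded and centered. Kolmogorov's inequality gives $B_n:=\max_k|\sum_{i\le k}\xi_i|=O_p(\sqrt n)$. By summation by parts, $|\sum_i\xi_if(Z_i)|\le3B_n\|f\|_\infty$ for every monotone $f$.

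Insert the definition of $r_i$ in (4.2), and use this bound with $f=1$, $\psi$ and $\psi_0$. For a constant $c$ not depending on $v$, $\beta$ or $\psi$, we get
$$D(\beta,\psi)\ge\kappa n\,v^TJ_n(\beta-\beta_0)-cB_n\big(1+|\beta-\beta_0|+\|\psi\|_\infty\big).\tag{4.3}$$

*Step 2: near-maximizers.* Choose $\psi_n\in\Psi$ with $l_n(\beta_n,\psi_n)\ge\bar p_n(\beta_n)-1$, and truncate it at $\pm(\log n+x_0|\beta_n|)$. For large $n$ it remains in $\Psi$. Each altered term of the log-likelihood either increases or ends up at least $-\log(1+1/n)\ge-1/n$. Since all terms are non-positive, truncation costs at most $1$ in total. So the truncated $\psi_n$ satisfies
$$\sup_{\mathbb R^d\times\Psi}l_n-l_n(\beta_n,\psi_n)\le R_n:=\sup\bar p_n-\bar p_n(\beta_n)+2=O_p(1).$$

Write $\beta_n-\beta_0=tv$, with $t\ge0$ and $|v|=1$. For $0\le\lambda\le1$, let
$$(\beta_\lambda,\psi_\lambda)=(1-\lambda)(\beta_n,\psi_n)+\lambda(\beta^*,\psi^*),\qquad \varphi(\lambda)=l_n(\beta_\lambda,\psi_\lambda).$$
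Concavity gives $\lambda\varphi'(\lambda)\le\varphi(\lambda)-\varphi(0)\le R_n$. At $\lambda=n^{-1/2}$ this yields
$$D(\beta_\lambda,\psi_\lambda)=(1-\lambda)\varphi'(\lambda)\le\sqrt n\,R_n.$$
Also $\beta_\lambda-\beta_0=((1-\lambda)t-\lambda\kappa)v$ and $\|\psi_\lambda\|_\infty\le\log n+x_0t+O(1)$. Thus (4.3) gives
$$\kappa n(1-\lambda)\,(v^TJ_nv)\,t\le O_p(\sqrt n)\,(\log n+t).$$
With probability tending to one, $v^TJ_nv$ exceeds a fixed positive constant for all unit $v$. The term in $t$ on the right can then be absorbed on the left, and $t=O_p(n^{-1/2}\log n)$. $\square$

### 4.4 Proof of Lemma 3.3

We use the martingale functional central limit theorem in the following form (Ethier and Kurtz, 1986, Theorem 7.1.4). Consider square-integrable vector martingales starting at zero. Suppose that their jumps, and those of their predictable covariations, are bounded by constants tending to zero. If the covariations at each time $s$ converge in probability to $s$ times the identity, then the martingales converge in distribution to standard Brownian motion, uniformly on compact sets.

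Let $s_i=(Z_i-z_0)/\alpha$. Write $\sum^s$ for the sum over $0<s_i\le s$ when $s\ge0$, and for minus the sum over $s\le s_i<0$ when $s<0$. Define
$$Y_n(s,u)=\gamma\sum\nolimits^s\ell_i'(\beta_0^TX_i+\theta_0+\gamma u),\qquad W_n(s)=\gamma\sum\nolimits^s\varepsilon_i,\qquad V_n(s)=\gamma^2\sum\nolimits^sw_i.$$
Then
$$F_n(\beta_0,u)=\inf_{s\ge0}Y_n(s,u)-\inf_{s\le0}Y_n(s,u).\tag{4.4}$$

*Step 1: bounded $s$.* By (A.7),
$$EV_n(s)=n\gamma^2[\Gamma(z_0+\alpha s)-\Gamma(z_0)]\to s,\qquad \mathrm{Var}\,V_n(s)\le\gamma^2|EV_n(s)|\to0.$$
Since $V_n$ is monotone, $V_n(s)\to_ps$ uniformly on compact sets.

Consider the filtration generated by all the covariates and by the $\Delta_i$ with $|s_i|\le s$. In it, $(W_n(s),W_n(-s))_{s\ge0}$ is a martingale with jumps of order $\gamma$ and predictable covariation $\mathrm{diag}(V_n(s),-V_n(-s))$. Hence $W_n\to_dW$.

For fixed $u$, and uniformly over bounded $s_i$, we have $\psi_0(Z_i)-\theta_0-\gamma u=\gamma(2s_i-u+o(1))$. The mean value theorem and integration by parts give
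$$Y_n(s,u)-W_n(s)=\int_0^s(2x-u+o(1))\,dV_n(x)\to_ps^2-us,$$
uniformly on compact sets. So $Y_n(s,u)\to_dY(s)-us$, uniformly for bounded $s$ and jointly for finitely many $u$.

*Step 2: large $s$.* Fix $u$, and let $e_i=\ell_i'(\beta_0^TX_i+\theta_0+\gamma u)$. All the predictors involved stay in a fixed compact interval, on which $H'\ge c_0>0$. Take $K\ge|u|+1/c_0$. For large $n$ and all $s_i>K$, monotonicity of $\psi_0$ gives
$$E(e_i\mid\text{covariates})\ge c_0\,[\psi_0(z_0+\alpha K)-\theta_0-\gamma u]\ge c_0\gamma(K-|u|)\ge\gamma.$$
Since $|e_i|\le1$, and $e^{-x}\le1-x+x^2$ for $|x|\le1$, we get $E(e^{-\gamma e_i}\mid\text{covariates})\le1$. Thus $e^{-Y_n(s,u)}$, $s\ge K$, is a non-negative supermartingale. Its maximal inequality and Step 1 give
$$\limsup_nP\Big(\inf_{s\ge K}Y_n(s,u)\le0\Big)\le\lim_nE\big[1\wedge e^{-Y_n(K,u)}\big]=E\big[1\wedge e^{-Y(K)+uK}\big].$$
The right side tends to zero as $K\to\infty$. The same argument, with $-e_i$ in place of $e_i$, handles $s\le-K$.

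Since $Y_n(0,u)=0$, restricting both infima in (4.4) to $|s|\le K$ changes them only on an event whose limiting upper probability vanishes as $K\to\infty$. The same is true of $m_R(u)$ and $m_L(u)$. The restricted infima converge jointly by Step 1, and the lemma follows. $\square$

### 4.5 Proof of Theorem 3.1

*Step 1: if $\beta_n-\beta_0=o_p(n^{-1/3})$, then $T_n(\beta_n)\to_d\mathbb D$.* Let $f_n=F_n(\beta_n,\cdot)$ and fix $\delta>0$. By (2.1), with probability tending to one,
$$|f_n(u)-F_n(\beta_0,u)|\le F_n(\beta_0,u-\delta)-F_n(\beta_0,u+\delta).$$
By Lemma 3.3 the right side converges in distribution to $F(u-\delta)-F(u+\delta)$, which tends to zero with $\delta$. Hence the finite-dimensional distributions of $f_n$ also converge to those of $F$.

Fix $K$, and take $n$ so large that $\theta_0+\gamma K\in\Theta$. On the event $f_n(-K)>0>f_n(K)$, Proposition 1 and the monotonicity of $f_n$ give
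$$T_n(\beta_n)=2\int_0^Kf_n^+(u)\,du+2\int_{-K}^0f_n^-(u)\,du.$$
By monotonicity again, Riemann sums of mesh $\delta$ approximate the right side to within $2\delta[f_n(-K)-f_n(K)]=\delta\,O_p(1)$. So the right side converges in distribution to the same expression with $F$ in place of $f_n$.

The limiting lower probability of the event is at least $P(F(-K)>0>F(K))$, which tends to one as $K\to\infty$. Therefore $T_n(\beta_n)\to_d\mathcal I(F)$, and $\mathcal I(F)=\mathbb D$ by Lemma 3.1.

*Step 2: bracketing.* Let $\hat\beta$ and $\tilde\beta$ maximize $\bar p_n$ and $p_n(\cdot,\theta_0)$, respectively, over $\mathbb R^d$ to within $1/n$. Both functions are finite and concave, hence continuous, so the choices can be made measurably among rational vectors.

Lemma 3.2 and Step 1 give $T_n(\hat\beta)\to_d\mathbb D$. Consequently
$$\bar p_n(\tilde\beta)\ge p_n(\tilde\beta,\theta_0)\ge p_n(\hat\beta,\theta_0)-\tfrac1n=\bar p_n(\hat\beta)-\tfrac12T_n(\hat\beta)-\tfrac1n=\sup\bar p_n-O_p(1).$$
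So Lemma 3.2 applies to $\tilde\beta$ as well, and $T_n(\tilde\beta)\to_d\mathbb D$.

By (A.1), both vectors lie in $\mathcal B$ with probability tending to one. On that event, the identity $\mathrm{lrt}_n=2[\sup_{\mathcal B}\bar p_n-\sup_{\mathcal B}p_n(\cdot,\theta_0)]$ gives
$$T_n(\tilde\beta)-\tfrac2n\le\mathrm{lrt}_n\le T_n(\hat\beta)+\tfrac2n.$$
Both bounds converge in distribution to $\mathbb D$, and hence so does $\mathrm{lrt}_n$. $\square$

### 4.6 Further Details About the Remarks in Section 3

Neither of the following points is needed for Theorem 3.1.

**Condition (A.7) cannot be omitted.** Let $Z$ and $U$ be independent and uniform on $[1,2]$ and $[-1,1]$. Take $\beta_0=1$, $\psi_0(z)=\log z$ and $M>2$. For a constant $A>1$, set
$$X=-\log Z+U\ \text{ if }Z\le z_0,\qquad X=-\log Z+AU\ \text{ if }Z>z_0.$$
Since $H'$ is even, $h(z)=-\log z$. So (A.1)–(A.6) hold, also in the form given by BMM, for any bounded neighborhood $\mathcal B$ of $1$. The ratio of the left to the right derivative of $\Gamma$ at $z_0$ is $\rho=EH'(U)/EH'(AU)$, which tends to infinity with $A$.

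Run the proof with $C$ equal to the right derivative. The only change is that $V_n(s)\to\rho s$ for $s<0$. After rescaling time on that half-line, we obtain
$$\mathrm{lrt}_n\to_d\mathbb D_\rho:=\mathcal I(m_R-m_L^\rho),\qquad m_L^\rho(u)=\inf_{s\le0}\{W(s)+s^2/\rho-us\}.$$

For $u>0$, the supremum of Brownian motion with drift $-u$ is exponential with mean $1/(2u)$. Comparison with a linear drift shows that $m_R(1)$ and $m_L(0)$ have finite second moments. Also $-m_L^\rho(u)$ increases to such an exponential variable as $\rho\to\infty$. By monotone convergence,
$$E\,\mathbb D_\rho\ge2Em_R(1)-2\int_0^1Em_L^\rho(u)\,du\to\infty.$$
On the other hand, $F(u)\le Y(1)-m_L(0)-u$ for $u\ge0$. By symmetry, $E\,\mathbb D\le2E(Y(1)-m_L(0))^2<\infty$. Hence $\mathbb D_\rho$ and $\mathbb D$ have different laws when $A$ is large.

**General links.** Put $\varepsilon=\ell'(\eta^0)$. Then $E(\varepsilon\mid X,Z)=0$ and $E(\varepsilon^2\mid X,Z)=E(w\mid X,Z)$. On compact sets, $\ell'$ is bounded and $-\ell''$ lies between positive constants. Only two proofs change.

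In Lemma 3.2, take $y_i=\varepsilon_i-\ell_i'(\eta_i^0+r_i)$. Then (4.1) holds with a constant factor $c_1$ on the right. For $|r_i|\le1$ this follows from Taylor's theorem, and for $|r_i|>1$ it holds because $|y_i|$ is bounded away from zero. Choose $\kappa$ so that $|q_i|\le1/c_1$. Log-concavity makes both tails of $H$ exponentially small, so the truncation works with a constant multiple of $\log n$ in place of $\log n$.

In Lemma 3.3, the predictable covariation involves $E(w_i\mid X_i,Z_i)$ in place of $w_i$. The same mean and variance calculation gives the same limit. In Step 2, let $c_0$ be a lower bound for $-\ell''$ and $c_2$ an upper bound for $|e_i|$. Taking $K\ge|u|+c_2^2/c_0$ gives the same supermartingale.

## References

Bach, F. (2010). Self-concordant analysis for logistic regression. *Electron. J. Statist.* **4**, 384–414.

Banerjee, M. (2007). Likelihood based inference for monotone response models. *Ann. Statist.* **35**, 931–956.

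Banerjee, M., Biswas, P. and Ghosh, D. (2006). A semiparametric binary regression model involving monotonicity constraints. *Scand. J. Statist.* **33**, 673–697.

Banerjee, M., Mukherjee, D. and Mishra, S. Semiparametric binary regression models under shape constraints. Manuscript.

Banerjee, M. and Wellner, J. A. (2001). Likelihood ratio tests for monotone functions. *Ann. Statist.* **29**, 1699–1731.

Ethier, S. N. and Kurtz, T. G. (1986). *Markov Processes: Characterization and Convergence.* Wiley, New York.

Groeneboom, P. and Jongbloed, G. (2015). Nonparametric confidence intervals for monotone functions. *Ann. Statist.* **43**, 2019–2054.

Jordan, A. I., Mühlemann, A. and Ziegel, J. F. (2019). Optimal solutions to the isotonic regression problem. arXiv:1904.04761.

Murphy, S. A. and van der Vaart, A. W. (1997). Semiparametric likelihood ratio inference. *Ann. Statist.* **25**, 1471–1509.

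Pollard, D. (1991). Asymptotics for least absolute deviation regression estimators. *Econometric Theory* **7**, 186–199.

Sadhukhan, T., Banerjee, M., Maulik, K. and Roy, P. (2026). A statistical framework for learning preferences from the past. arXiv:2605.10042.
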